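\documentclass[11pt]{article}
\usepackage[a4paper,margin=20mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\ev}{\operatorname{ev}}
\newcommand{\Red}{\operatorname{Red}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Three or More Sources under Ordered Chi-Squared Constraints:\\
A Sharp Rigidity Threshold and Extremizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Among pairs of distributions with prescribed forward and reverse
chi-squared divergences, one Bernoulli pair maximizes every relative
entropy between mixtures of the two distributions. We ask what happens
for three or more sources. Call a family with finite ordered chi-squared
divergences \emph{rigid} if no family with the same divergences is
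strictly less noisy. A pair is rigid only when its likelihood ratio takes
at most two values. In contrast, we prove that the triple formed by $Q$,
the tilted distribution proportional to $P^\theta Q^{1-\theta}$, and $P$
is rigid for every pair $(P,Q)$ with finite ordered chi-squared
divergences if and only if $\frac14\le\theta\le\frac34$. Three Gaussian
distributions on the line, with a common variance and distinct means, are
rigid if and only if neither gap between consecutive means exceeds three
times the other. Thus simultaneous extremizers on a finite alphabet need
not exist. Symmetry restores them: every permutation-symmetric family of
$k$ discrete sources with finite chi-squared divergences is dominated by
a two-level family on at most $2^k-1$ letters with the same divergences.
As an application to lossless source coding, we determine the supremum of
the minimax redundancy over all finite families whose ordered chi-squared
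divergences are at most a given constant.
\end{abstract}

\section{Introduction}

Can several sources be made easier to distinguish in relative entropy
while none of the chi-squared divergences between them increases?

For two sources, the answer follows from recent work of
Sason~\cite{Sason}. If $\chi^2(P\|Q)=a$ and $\chi^2(Q\|P)=b$ are positive
and finite, then
\begin{equation}\label{eq:F}
 D(P\|Q)\le F(a,b):=\int_0^1
 \frac{\lambda\dd\lambda}{(1-\lambda)/b+\lambda/a+\lambda(1-\lambda)},
\end{equation}
and a Bernoulli pair with the same $a$ and $b$ attains the bounds on
$D(P\|Q)$ and $D(Q\|P)$ together. All logarithms are natural. As explained
in Remark~\ref{rem:two}, that Bernoulli pair also maximizes the relative
entropy between any two mixtures of the sources. A single replacement, on
two letters, therefore serves infinitely many objectives. We study whether
such a replacement exists for more sources.

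A \emph{family} is a tuple $W=(W_1,\dots,W_k)$ of probability measures on
a common measurable space such that $\chi^2(W_i\|W_j)<\infty$ for all
$i,j$. It may be viewed as a channel with $k$ inputs. For a probability
vector $\pi$, let $W_\pi:=\sum_i\pi_iW_i$. Following K\"orner and
Marton~\cite{KM}, a family $V$, possibly on another space, is \emph{less
noisy} than $W$ if
\begin{equation}\label{eq:ln}
 D(V_{\pi'}\|V_\pi)\ge D(W_{\pi'}\|W_\pi)
 \qquad\text{for all probability vectors }\pi,\pi'.
\end{equation}
We call $V$ an \emph{improvement} of $W$ if \eqref{eq:ln} holds, is strict
for some $\pi,\pi'$, and
\begin{equation}\label{eq:constraints}
 \chi^2(V_i\|V_j)\le\chi^2(W_i\|W_j)\qquad\text{for all }i,j.
\end{equation}
Condition~\eqref{eq:ln} forces equality in~\eqref{eq:constraints}
(Lemma~\ref{lem:order}). A family with no improvement is \emph{rigid}.

The question also has a meaning in privacy. The left-hand sides
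of~\eqref{eq:constraints} determine the local R\'enyi privacy guarantees
of order two~\cite{Mironov}. An improvement is a mechanism with the same
guarantees that conveys at least as much mutual information about every
random variable on which its input depends.

\paragraph{Related bounds.}
For finitely many objectives and constraints, reductions to a finite
alphabet are part of the theory of moment problems~\cite{KN};
see~\cite{GSS} for $f$-divergences between two distributions. The alphabet
size in such reductions grows with the number of conditions, so they do
not cover~\eqref{eq:ln}.

Makur and Polyanskiy~\cite{MP} characterize the less noisy order through
chi-squared divergences between mixtures, and Makur and Zheng~\cite{MZ}
extend this to nonlinear operator convex generators. For binary-input
symmetric channels with a given contraction coefficient, the erasure
channel and the binary symmetric channel are the two extremes of this
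order; see Hirche and Shaya~\cite{HS}.

For larger input alphabets, Kairouz, Oh, and Viswanath~\cite{KOV} show
that two-level, or staircase, channels are optimal for a broad class of
utilities under a pointwise bound on the likelihood ratios. Under a bound
on the pairwise R\'enyi divergences of an order in $(1,2]$,
Shvets~\cite{Shvets} shows that randomized response, possibly with
erasures, maximizes the trace of the Fisher information at the uniform
input. In comparison, \eqref{eq:ln} amounts to an inequality between the
full Fisher information matrices at every input distribution. Gu and
Polyanskiy~\cite{GP} find two-valued extremizers for the nonlinear
log-Sobolev inequalities of the complete graph. Their Dirichlet forms
correspond to pairwise divergences of order at most one, whereas the
constraints here have order two.

\paragraph{Main results.}
For a family $(Q,P)$ and $0<\theta<1$, define the tilted distribution
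$R_\theta$ by
\begin{equation}\label{eq:tilt}
 \frac{\mathrm dR_\theta}{\mathrm dQ}=c_\theta L^\theta,\qquad
 L:=\frac{\mathrm dP}{\mathrm dQ},\qquad
 c_\theta:=\frac1{\mathbb E_Q[L^\theta]}.
\end{equation}
Any three distinct members of a one-parameter exponential family, listed
in order, have the form $(Q,R_\theta,P)$.
Proposition~\ref{prop:threshold}, our main result, shows that this triple
is rigid for every family $(Q,P)$ if and only if
\[
 \tfrac14\le\theta\le\tfrac34 .
\]
Outside this interval, every triple in which $\log L$ has a positive
continuous density on $\mathbb R$ can be improved. For example, at every
noise level, the additive Gaussian channel is rigid with inputs
$\{0,1,2\}$ or $\{0,1,4\}$, and it can be improved with inputs $\{0,1\}$
or $\{0,1,5\}$. Since every pair lies in a rigid triple, no bound on the
alphabet size of simultaneous extremizers holds for three sources.

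Proposition~\ref{prop:symmetric} shows that such a bound does hold for
permutation-symmetric discrete families. Each is dominated, with unchanged
chi-squared divergences, by a family on at most $2^k-1$ letters in which
every letter has at most two distinct probabilities.

Finally, Proposition~\ref{prop:redundancy} shows that the supremum of the
minimax redundancy, over all finite families with ordered chi-squared
divergences at most $A$, is
\begin{equation}\label{eq:Psi}
 \Psi(A):=\max\bigl\{F(a,b):\ a,b\ge0,\ (1+a)(1+b)=1+A\bigr\},
\end{equation}
where $F$ is extended continuously by zero to the axes.

Section~\ref{sec:order} collects the facts about the less noisy order that
we need. Section~\ref{sec:threshold} proves the rigidity threshold,
Section~\ref{sec:symmetric} treats symmetric families, and
Section~\ref{sec:coding} gives the source coding result.

\section{The less noisy order and the case of two sources}
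\label{sec:order}

The members of a family are mutually absolutely continuous. They therefore
have positive densities $w=(w_1,\dots,w_k)$ with respect to a common
measure $\nu$. Throughout, \emph{homogeneous} means positively homogeneous
of degree one. For a homogeneous Borel function $f$ on $(0,\infty)^k$, put
\[
 W[f]:=\int f(w)\dd\nu
\]
whenever the integral exists. Its value does not depend on $\nu$. Two
families are \emph{equivalent} if $V[f]=W[f]$ for all such $f\ge0$, that
is, if their vectors of likelihood ratios have the same law. Define
\[
 g_{\pi,v}(p):=\frac{(v\cdot p)^2}{\pi\cdot p},\qquad
 p,\pi\in(0,\infty)^k,\quad v\in\mathbb R^k .
\]

\begin{lemma}\label{lem:order}
Let $V$ and $W$ be families of $k$ sources.
\begin{enumerate}
\item $V$ is less noisy than $W$ if and only if
$V[g_{\pi,v}]\ge W[g_{\pi,v}]$ for all $\pi,v$. It suffices to check this
when $\sum_i\pi_i=1$ and $\sum_iv_i=0$.
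\item If $V$ is less noisy than $W$, then
$\chi^2(V_i\|V_j)\ge\chi^2(W_i\|W_j)$ for all $i,j$.
\item Each family is less noisy than the other if and only if they are
equivalent.
\end{enumerate}
\end{lemma}

\begin{proof}
By \cite[Theorem~1]{MP}, condition~\eqref{eq:ln} is equivalent to the same
condition with $\chi^2$ in place of $D$. This gives Item~2. If $\pi$ has
positive entries, then $\chi^2(W_{\pi'}\|W_\pi)=W[g_{\pi,\pi'-\pi}]$. Any
other $\pi$ is handled by mixing it with the uniform vector and applying
dominated convergence. Rescaling $\pi$ or $v$ multiplies $g_{\pi,v}$ by a
positive constant. Adding a multiple of $\pi$ to $v$ adds a linear
function, on which all families agree. This proves Item~1.

For Item~3, let $\mathbf 1$ be the all-one vector and
$\hat w:=w/\sum_iw_i$. For $u\in\mathbb R^k$ and small $\varepsilon$,
\[
 W[g_{\mathbf 1+\varepsilon u,\mathbf 1}]
 =\int\frac{\mathrm d(W_1+\dots+W_k)}{1+\varepsilon\,u\cdot\hat w}.
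\]
The expansions in $\varepsilon$ determine all moments of the bounded
vector $\hat w$ under $\sum_iW_i$, and hence its law. The converse is
immediate.
\end{proof}

Thus $W$ is rigid if and only if every family satisfying \eqref{eq:ln}
and \eqref{eq:constraints} is equivalent to $W$.

\begin{remark}[Two sources]\label{rem:two}
With $a,b$ as in~\eqref{eq:F}, and densities $p,q$ of $P,Q$,
Sason~\cite[Lemma~1]{Sason} proves that
\[
 \int\frac{(p-q)^2}{(1-\lambda)p+\lambda q}\dd\nu
 \le\Bigl(\frac{1-\lambda}b+\frac\lambda a+\lambda(1-\lambda)\Bigr)^{-1},
 \qquad 0\le\lambda\le1 .
\]
Equality holds for Bernoulli pairs. By Lemma~\ref{lem:order}, the
Bernoulli pair with divergences $a,b$ is less noisy than every pair with
these divergences. Hence a pair is rigid if and only if its likelihood
ratio takes at most two values.
\end{remark}

\section{A sharp rigidity threshold for three members of an exponential family}
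\label{sec:threshold}

\subsection{The threshold and its consequences}

Let $(Q,P)$ be a family. Then $\mathbb E_Q[L^s]<\infty$ for
$-1\le s\le2$, so the triple $(Q,R_\theta,P)$ defined by~\eqref{eq:tilt}
is also a family.

\begin{proposition}\label{prop:threshold}
Let $0<\theta<1$, and suppose that $\chi^2(P\|Q)$ and $\chi^2(Q\|P)$ are
finite.
\begin{enumerate}
\item If $\frac14\le\theta\le\frac34$, then $(Q,R_\theta,P)$ is rigid.
\item If $\theta<\frac14$ or $\theta>\frac34$, then $(Q,R_\theta,P)$ has
an improvement whenever the law of $\log L$ under $Q$ has a positive
continuous density on $\mathbb R$. For each such $\theta$, the triple also
has an improvement for some pair $(P,Q)$ on a finite alphabet.
\end{enumerate}
\end{proposition}

The two items are proved in Sections~\ref{sec:rigid}
and~\ref{sec:improve}, respectively.

\begin{corollary}\label{cor:gauss}
Let $k\ge3$, $\sigma>0$, $m_1<\dots<m_k$, and
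$W_i=\mathcal N(m_i,\sigma^2)$. If
\begin{equation}\label{eq:gaps}
 \frac13\le\frac{m_{i+2}-m_{i+1}}{m_{i+1}-m_i}\le3,
 \qquad i=1,\dots,k-2,
\end{equation}
then $W$ is rigid, and no family on a finite or countable alphabet
satisfies both \eqref{eq:ln} and \eqref{eq:constraints}. For $k=3$,
condition~\eqref{eq:gaps} is also necessary for rigidity.
\end{corollary}

\begin{proof}
The triple $(W_i,W_{i+1},W_{i+2})$ has the form~\eqref{eq:tilt} with
$\theta=(m_{i+1}-m_i)/(m_{i+2}-m_i)$ and Gaussian $\log L$. The $i$th
condition in~\eqref{eq:gaps} says that $\frac14\le\theta\le\frac34$, so
Item~2 gives the last assertion.

Suppose that \eqref{eq:gaps} holds and that $V$ satisfies \eqref{eq:ln}
and \eqref{eq:constraints}. By Item~1, each consecutive triple of $V$ is
equivalent to the corresponding triple of $W$. Hence
$\log(\mathrm dV_{i+2}/\mathrm dV_{i+1})$ is the same affine function of
$\log(\mathrm dV_{i+1}/\mathrm dV_i)$ as it is for $W$, and the first
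likelihood ratio has the same law in both families. Thus $V$ is equivalent
to $W$. Its likelihood ratios have no atoms, so its alphabet is
uncountable.
\end{proof}

\begin{remark}
Proposition~\ref{prop:threshold} does not classify all rigid triples. The
improvement in Item~2 is obtained from a separation argument, and we do
not give it in closed form.
\end{remark}

\subsection{Rigidity inside the interval}
\label{sec:rigid}

Write $H_\alpha(P\|Q):=\int p^\alpha q^{1-\alpha}\dd\nu$. When the
chi-squared divergence is held fixed, passing to a less noisy pair moves
$H_\alpha$ in opposite directions on the two sides of $\alpha=2$. The
inequality in the first item below is known; see~\cite{MZ}.

\begin{lemma}\label{lem:pair}
Let the family $(Q',P')$ be less noisy than the family $(Q,P)$, with
$\chi^2(P'\|Q')=\chi^2(P\|Q)$.
\begin{enumerate}
\item $H_{3/2}(P'\|Q')\ge H_{3/2}(P\|Q)$, with equality only if the pairs
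are equivalent.
\item $H_\alpha(P'\|Q')\le H_\alpha(P\|Q)$ for $2\le\alpha\le3$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $s>0$, let $M(s):=\mathbb E_Q[L^2/(L+s)]$, and let $\widetilde M(s)$
be the corresponding quantity for $(Q',P')$. Lemma~\ref{lem:order} gives
$\widetilde M(s)\ge M(s)$. For $0<\gamma<1$ and $t>0$,
\begin{equation}\label{eq:power}
 t^{\gamma-1}=C_\gamma\int_0^\infty\frac{s^{\gamma-1}}{t+s}\dd s
 \qquad\text{with a constant }C_\gamma>0 .
\end{equation}
Thus $H_{3/2}(P\|Q)=C_{1/2}\int_0^\infty s^{-1/2}M(s)\dd s$, which is
finite. This proves the first inequality. Equality forces
$\widetilde M=M$ by continuity. The function $M$ is the Stieltjes
transform of the finite measure $t^2Q(L\in\mathrm dt)$, so it determines
the law of $L$.

Next, $\mathbb E_Q[L^3/(L+s)]=\mathbb E_Q[L^2]-sM(s)$ does not increase
when $(Q,P)$ is replaced by $(Q',P')$. For $2<\alpha<3$, apply
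\eqref{eq:power} with $\gamma=\alpha-2$. For $\alpha=3$, multiply by $s$
and let $s\to\infty$, using monotone convergence. The case $\alpha=2$ is
the hypothesis.
\end{proof}

We combine this lemma with H\"older's inequality, used as in the weak
triangle inequality for R\'enyi divergences~\cite{Mironov}.

\begin{proof}[Proof of Item~1 of Proposition~\ref{prop:threshold}]
Interchanging $P$ and $Q$ replaces $\theta$ by $1-\theta$, so assume that
$\frac12\le\theta\le\frac34$. Set
\[
 \alpha:=\frac3{2\theta}\in[2,3],\qquad
 \beta:=\frac{3-2\theta}{2-2\theta}\in[2,3],\qquad
 \kappa:=\frac\theta{3-2\theta}\in(0,1).
\]
For all positive $p,q,r$,
\begin{equation}\label{eq:holder}
 p^{3/2}q^{-1/2}
 =\bigl(r^\alpha q^{1-\alpha}\bigr)^\kappa
  \bigl(p^\beta r^{1-\beta}\bigr)^{1-\kappa}.
\end{equation}
For densities, the two expressions in parentheses are proportional if and
only if $r$ is proportional to $p^\theta q^{1-\theta}$, because
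$\beta/(\alpha+\beta-1)=\theta$. In that case both are multiples of the
integrable function $p^{3/2}q^{-1/2}$.

Let $(Q',R',P')$ satisfy \eqref{eq:ln} and \eqref{eq:constraints} with
$W=(Q,R_\theta,P)$. By Lemma~\ref{lem:order}, Lemma~\ref{lem:pair} applies
to each pair of sources. Together with \eqref{eq:holder} and H\"older's
inequality, it gives
\begin{align*}
 H_{3/2}(P\|Q)\le H_{3/2}(P'\|Q')
 &\le H_\alpha(R'\|Q')^\kappa\,H_\beta(P'\|R')^{1-\kappa}\\
 &\le H_\alpha(R_\theta\|Q)^\kappa\,H_\beta(P\|R_\theta)^{1-\kappa}
 =H_{3/2}(P\|Q).
\end{align*}
Equality holds throughout. The first equality shows that $(Q',P')$ is
equivalent to $(Q,P)$. Equality in H\"older's inequality shows that $R'$
is obtained from $(Q',P')$ by~\eqref{eq:tilt}. Hence the two triples are
equivalent.
\end{proof}

\subsection{Existence of an improvement outside the interval}
\label{sec:improve}

By symmetry, assume throughout this subsection that $0<\theta<\frac14$.
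The likelihood ratios of the triple lie, up to normalization, on
\[
 \Gamma:=\{(x,y,z)\in(0,\infty)^3:\ y=x^{1-\theta}z^\theta\}.
\]
We seek a perturbation that moves mass away from $\Gamma$. By duality, the
only possible obstruction is a nonzero, nonnegative function that vanishes
on $\Gamma$ and that no admissible perturbation can increase. We show that
no such function exists.

For $p\in(0,\infty)^3$, let $\ev_p$ denote the functional $f\mapsto f(p)$
on the space of all real homogeneous functions. A \emph{move} is a finite
linear combination $\delta$ of such functionals for which
\begin{equation}\label{eq:move}
 \delta(g_{\pi,v})\ge0\quad\text{for all }\pi,v,\qquad
 \delta(a^2/b)=0\quad\text{for all }a,b\in\{x,y,z\}.
\end{equation}
The case $a=b$ says that $\delta$ vanishes on linear functions. Moves form
a convex cone. If $T$ is a diagonal matrix with positive diagonal entries
and $\delta$ is a move, then so is $f\mapsto\delta(f\circ T)$.

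We construct moves along two kinds of \emph{test curves} $\gamma(s)$,
$s>0$, each with a weight $\omega$ and an even integer $d$. Here
$y_0,z_0>0$ are arbitrary.
\[
\begin{array}{l|c|c|c}
 &\gamma(s)&\omega(s)&d\\ \hline
 \text{lines}&(1,\,y_0s,\,z_0)\ \text{ or }\ (1,\,y_0,\,z_0s)&s&4\\
 \text{conics}&\bigl(s(1+s),\ y_0s,\ z_0(1+s)\bigr)&s(1+s)&6
\end{array}
\]
Put $f_\gamma(s):=\omega(s)f(\gamma(s))$. Let $[t_0,\dots,t_n]G$ denote
the divided difference of $G$ at distinct positive nodes.

\begin{lemma}\label{lem:moves}
For every test curve and every choice of nodes, the following functionals
of $f$ are moves:
\[
 -[t_0,\dots,t_d]f_\gamma,\qquad
 [t_0,\dots,t_{d+1}]f_\gamma,\qquad
 -[t_0,\dots,t_{d+1}]\bigl(sf_\gamma(s)\bigr).
\]
\end{lemma}

\begin{proof}
Each coordinate of $\gamma$ divides $\omega$. For $f=a^2/b$ as
in~\eqref{eq:move}, the function $f_\gamma$ is therefore a polynomial, and
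its degree is less than $d$. All three functionals vanish on such $f$.

For $f=g_{\pi,v}$, we claim that
\begin{equation}\label{eq:fractions}
 f_\gamma(s)=(\text{a polynomial of degree}<d)-\sum_j\frac{c_j}{s+u_j},
 \qquad c_j\ge0,\ u_j>0 .
\end{equation}
On a line, $\pi\cdot\gamma$ has one negative root. There, its derivative
is positive and $\omega<0$. On a conic, $\pi\cdot\gamma$ is a quadratic
with positive leading coefficient that is positive at $0$ and negative at
$-1$. At its root in $(-1,0)$, its derivative is positive and $\omega<0$.
At its root in $(-\infty,-1)$, its derivative is negative and $\omega>0$.
In every case the residue of $\omega\,(v\cdot\gamma)^2/(\pi\cdot\gamma)$
is nonpositive, which proves~\eqref{eq:fractions}.

By \eqref{eq:fractions}, $sf_\gamma(s)$ is a polynomial of degree at most
$d$ plus $\sum_jc_ju_j/(s+u_j)$. Since $d$ is even, the required signs
follow from
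$[t_0,\dots,t_n](s+u)^{-1}=(-1)^n\prod_i(t_i+u)^{-1}$.
\end{proof}

Let $Y:=\{1.5,\,1.6,\,1.7,\,1.8,\,1.9\}$. We call $(1,y,z)$ a \emph{grid
point} if $y,z\in Y$. No grid point lies on $\Gamma$, since
$2^{1/4}<1.5$. Let $\mathsf e$ be the sum of the evaluations at the grid
points. Let $\mathcal N_0$ be the convex cone of functionals
$\xi-\delta$, where $\xi$ is a finite nonnegative combination of
evaluations and $\delta$ is a move.

\begin{lemma}\label{lem:local}
For every compact $K\subset(0,\infty)^3$, there is a constant $C_K$ such
that $C_K\mathsf e-\ev_p\in\mathcal N_0$ for all $p\in K$.
\end{lemma}

\begin{proof}
Let $a_1,\dots,a_5$ be the elements of $Y$, with Lagrange basis
polynomials $\ell_1,\dots,\ell_5$. For $s\notin Y$,
\[
 G(s)-\sum_j\ell_j(s)G(a_j)=[a_1,\dots,a_5,s]G\cdot\prod_j(s-a_j).
\]
Let $\gamma$ be a line. Take $G=f_\gamma$ if the product is positive, and
$G(t)=tf_\gamma(t)$ if it is negative. By Lemma~\ref{lem:moves}, the
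right-hand side is a move in either case. Dividing by $s$ or $s^2$ shows
that $\ev_{\gamma(s)}-\sum_jc_j(s)\ev_{\gamma(a_j)}$ is a move, with
coefficients $c_j$ that are locally bounded on $(0,\infty)$. This is also
trivially true for $s\in Y$. Consequently,
\[
 \sum_j|c_j(s)|\ev_{\gamma(a_j)}-\ev_{\gamma(s)}\in\mathcal N_0 .
\]
By homogeneity, we may assume that $p=(1,y,z)$. Apply this relation first
to the line $(1,s,z)$ and then to the five lines $(1,a_j,s)$, and add the
results with nonnegative weights.
\end{proof}

The next lemma is the step in which the value $\frac14$ appears.

\begin{lemma}\label{lem:vanish}
Let $f\ge0$ be homogeneous and vanish on $\Gamma$. If $\delta(f)\le0$ for
every move $\delta$, then $f\equiv0$.
\end{lemma}

\begin{proof}
The maps $T_t(x,y,z):=(x,t^\theta y,tz)$, $t>0$, preserve $\Gamma$, so
$f\circ T_t$ also satisfies the hypotheses. Set
\[
 \rho(t):=\mathsf e(f\circ T_t).
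\]
We compare $\rho(1/S)$, $\rho(1)$, and $\rho(S)$ for large $S$. We write
$X\lesssim X'$ for $X\le CX'$, and $X\asymp X'$ when this holds in both
directions, coordinatewise for vectors. The constants $C$, and the
required size of $S$, depend only on $\theta$. Lemma~\ref{lem:local},
applied to $f\circ T_t$, gives
\begin{equation}\label{eq:near}
 f(p)\lesssim\rho(t)\qquad\text{whenever }p\asymp(1,t^\theta,t).
\end{equation}

\medskip\noindent\emph{Two inequalities along a test curve.}
Suppose that a test curve meets $\Gamma$ at distinct parameters
$s_1,\dots,s_n$, where $n=1$ for a line and $n=2$ for a conic. Thus
$d=2n+2$. Away from these parameters, define
\[
 h(s):=\frac{f_\gamma(s)}{\prod_{i=1}^n(s-s_i)^2}\ge0 .
\]
By Lemma~\ref{lem:moves}, all divided differences of $f_\gamma$ of order
$d$ are nonnegative, as are those of $sf_\gamma(s)$ of order $d+1$. A
function on an open interval with nonnegative divided differences of order
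$d$ is $d-2$ times continuously differentiable~\cite{Bullen}. Since
$f_\gamma\ge0$ and $f_\gamma(s_i)=0$, it follows that
$f_\gamma'(s_i)=0$.

Place one node at each $s_i$ and let a second node tend to it. The terms
belonging to these nodes vanish in the limit. We obtain
$[t_0,t_1,t_2]h\ge0$ and $[t_0,\dots,t_3](sh(s))\ge0$ for nodes outside
$\{s_1,\dots,s_n\}$. For arguments outside that set, it follows that
\begin{align}
 h(s)&\le h(a)+\frac sb\,h(b), && a<s<b,\label{eq:h1}\\
 h(s)&\lesssim\frac bs\,\max\{h(b),h(2b),h(3b)\}, && 0<s<b.\label{eq:h2}
\end{align}
Indeed, \eqref{eq:h1} follows from convexity and $(s-a)/(b-a)\le s/b$.
For \eqref{eq:h2}, note that on $(0,b)$ the function $sh(s)$ lies below
its quadratic interpolant at $b,2b,3b$. The corresponding Lagrange basis
polynomials have absolute value at most $3$ there.

\medskip\noindent\emph{Lines in the $y$ direction.}
Let $y\asymp1$ and $z\asymp S$. The line $\gamma(s)=(1,z^\theta s,z)$
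meets $\Gamma$ at $s=1$, and \eqref{eq:near} gives
$h(2),h(4),h(6)\lesssim\rho(S)$. Take $s=y/z^\theta\asymp S^{-\theta}$.
Then $f(1,y,z)\le h(s)/s$, and \eqref{eq:h2} yields
\begin{equation}\label{eq:upper-corner}
 f(1,y,z)\lesssim S^{2\theta}\rho(S)\qquad(y\asymp1,\ z\asymp S).
\end{equation}

\medskip\noindent\emph{Conics.}
Put $\varepsilon:=S^{\theta-1}$, and consider a conic with $y_0\asymp1$
and $z_0\asymp\varepsilon$. It meets $\Gamma$ when
$s^\theta/(1+s)=z_0^\theta/y_0$. For large $S$, this equation has two
solutions, $s_1\asymp\varepsilon$ and $s_2\asymp S^\theta$. Moreover,
\begin{align*}
 \gamma(s)&\asymp\varepsilon\,(1,1,1),&\omega(s)&\asymp\varepsilon
 &&\text{for }s\asymp\varepsilon,\\
 \gamma(s)&\asymp S^{2\theta}(1,S^{-\theta},S^{-1}),&
 \omega(s)&\asymp S^{2\theta}&&\text{for }s\asymp S^\theta .
\end{align*}
By homogeneity and \eqref{eq:near},
\begin{equation}\label{eq:conic-values}
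 h(2s_1)\lesssim S^{-2\theta}\rho(1),\qquad
 h(2s_2),\,h(4s_2),\,h(6s_2)\lesssim\rho(1/S).
\end{equation}

We use two such conics for each grid point $(1,y,z)$. First take $y_0=2y$
and $z_0=\varepsilon$, so that $\gamma(1)=2(1,y,\varepsilon)$ and
$f(1,y,\varepsilon)\lesssim S^{2\theta}h(1)$. Applying \eqref{eq:h1} with
$a=2s_1$ and $b=2s_2$, and using \eqref{eq:conic-values}, gives
\begin{equation}\label{eq:lower-corner}
 f(1,y,\varepsilon)\lesssim\rho(1)+S^\theta\rho(1/S).
\end{equation}
Next take $y_0=(1+\varepsilon)y$ and $z_0=\varepsilon z$, so that
$\gamma(\varepsilon)=\varepsilon(1+\varepsilon)(1,y,z)\notin\Gamma$. Then
$f(1,y,z)\lesssim S^{2\theta}h(\varepsilon)$. Applying \eqref{eq:h2} with
$b=2s_2$ gives $h(\varepsilon)\lesssim S\rho(1/S)$. Summing over the grid,
we find $\rho(1)\lesssim S^{1+2\theta}\rho(1/S)$. For $f\circ T_S$ in
place of $f$, this reads
\begin{equation}\label{eq:growth-up}
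 \rho(S)\lesssim S^{1+2\theta}\rho(1).
\end{equation}

\medskip\noindent\emph{Lines in the $z$ direction.}
For a grid point $(1,y,z)$, the line $\gamma(s)=(1,y,s)$ meets $\Gamma$ at
$s_1=y^{1/\theta}\asymp1$, and $f(1,y,z)\lesssim h(z)$. By
\eqref{eq:upper-corner} and \eqref{eq:lower-corner},
\[
 h(S),\,h(2S),\,h(3S)\lesssim S^{2\theta-1}\rho(S),\qquad
 h(\varepsilon)\lesssim S^{\theta-1}\rho(1)+S^{2\theta-1}\rho(1/S).
\]
Applying \eqref{eq:h2} with $s=z$ and $b=S$, and summing over the grid,
gives $\rho(1)\lesssim S^{2\theta}\rho(S)$. For $f\circ T_{1/S}$ in place
of $f$, this reads
\begin{equation}\label{eq:growth-down}
 \rho(1/S)\lesssim S^{2\theta}\rho(1).
\end{equation}
Finally, apply \eqref{eq:h1} with $a=\varepsilon$, $s=z$, and $b=S$, and
sum over the grid. Using \eqref{eq:growth-up} and \eqref{eq:growth-down},
\[
 \rho(1)\lesssim S^{\theta-1}\rho(1)+S^{2\theta-1}\rho(1/S)
 +S^{2\theta-2}\rho(S)\lesssim S^{4\theta-1}\rho(1).
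\]
Since $4\theta<1$, letting $S\to\infty$ gives $\rho(1)=0$.
Lemma~\ref{lem:local} now shows that $f\equiv0$.
\end{proof}

\begin{proof}[Proof of Item~2 of Proposition~\ref{prop:threshold}]
Let $\mathcal E$ be the vector space spanned by all evaluations. Let
$\mathcal N$ be the sum of $\mathcal N_0$ and the linear span of the
evaluations at points of $\Gamma$. We claim that
$-\mathsf e\in\mathcal N$.

Suppose otherwise. Then $c\,\mathsf e\in\mathcal N$ if and only if
$c\ge0$. Define
\[
 \varphi(\xi):=\inf\{c\in\mathbb R:\ c\,\mathsf e-\xi\in\mathcal N\},
 \qquad\xi\in\mathcal E .
\]
The set on the right is nonempty by Lemma~\ref{lem:local}. It is bounded
below, since $c\,\mathsf e-\xi\in\mathcal N$ and
$c'\mathsf e+\xi\in\mathcal N$ imply $c+c'\ge0$. Thus $\varphi$ is finite
and sublinear, with $\varphi(c\,\mathsf e)=c$. The Hahn--Banach theorem
gives a linear functional $\Lambda\le\varphi$ with $\Lambda(\mathsf e)=1$.
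For $\xi\in\mathcal N$ we have $\varphi(-\xi)\le0$, so $\Lambda(\xi)\ge0$.
The function $f(p):=\Lambda(\ev_p)$ therefore satisfies the hypotheses of
Lemma~\ref{lem:vanish}, although $\mathsf e(f)=1$. This contradiction
proves the claim.

By the definition of $\mathcal N$, there is consequently a move of the
form
\[
 \delta(f)=\sum_ja_jf(1,y_j,z_j)-\sum_lb_lf(1,t_l^\theta,t_l),
 \qquad a_j,b_l>0,
\]
in which the first sum includes the grid points.

Let $\mu$ be the law of $(1,c_\theta L^\theta,L)$ under $Q$, so that
$W[f]=\int f\dd\mu$ for $W=(Q,R_\theta,P)$. Put
$U_u(x,y,z):=(x,c_\theta e^{\theta u}y,e^uz)$. For $\eta>0$, define a
signed measure $\mu'$ on the plane $x=1$ by
\begin{equation}\label{eq:perturb}
 \int f\dd\mu'=\int f\dd\mu+\eta\int_0^1\delta(f\circ U_u)\dd u .
\end{equation}
Under the map $u\mapsto(1,c_\theta e^{\theta u},e^u)$, the subtracted part
in \eqref{eq:perturb} is the image of a compactly supported density
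bounded by $\eta\sum_lb_l$. The measure $\mu$ is the image of a positive
continuous density under the same map. Hence $\mu'$ is nonnegative for
small $\eta$.

Define $V_i(\mathrm dp):=p_i\,\mu'(\mathrm dp)$ for $i=1,2,3$, so that
$V[f]=\int f\dd\mu'$. By \eqref{eq:move} and Lemma~\ref{lem:order}, the
$V_i$ are probability measures, $V$ has the same six chi-squared
divergences as $W$, and $V$ is less noisy than $W$. The grid points give
$\mu'$ positive mass off the curve $y=c_\theta z^\theta$. Thus $V$ is not
equivalent to $W$, and it is an improvement.

For a finite alphabet, choose a positive, finitely valued $L$ of mean one
that has an atom at every $t_l$. Replace the last integral
in~\eqref{eq:perturb} by $\delta(f\circ U_0)$. The same argument applies.
\end{proof}

\section{Two-level extremizers for symmetric families}
\label{sec:symmetric}

A family is \emph{symmetric} if it is equivalent to each family obtained
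by permuting its members. For discrete symmetric families, there is an
analogue of the Bernoulli replacement for every number of sources.

\begin{proposition}\label{prop:symmetric}
Let $W$ be a symmetric family of $k\ge2$ sources on a finite or countable
alphabet. There are numbers $c_m\ge0$ and $r_m\ge1$, for $1\le m\le k$,
such that
\begin{equation}\label{eq:two-level}
 V_i(T):=\begin{cases}c_{|T|}\,r_{|T|},&i\in T,\\ c_{|T|},&i\notin T,
 \end{cases}\qquad\varnothing\ne T\subseteq\{1,\dots,k\},
\end{equation}
defines a family that is less noisy than $W$ and has the same ordered
chi-squared divergences.
\end{proposition}

The proof varies three coordinates along a line in the space of their
elementary symmetric polynomials. These variables have been used to study
entropy, for example by Jozsa and Mitchison~\cite{JM}.

\begin{lemma}\label{lem:cubic}
Fix $c>\tau>0$, $\pi\in(0,\infty)^3$, and $v\in\mathbb R^3$. Let
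$\zeta(s)$ be the vector of roots of $X^3-cX^2+s(X-\tau)$. Then
\[
 \Phi(s):=\sum_{\sigma\in S_3}g_{\pi,v}\bigl(\sigma\zeta(s)\bigr)
\]
is convex on every interval of values $s>0$ on which the roots are
positive. Here $\sigma$ permutes coordinates.
\end{lemma}

\begin{proof}
By continuity, assume that the entries of $\pi$ are distinct. The product
$\Delta(s):=\prod_\sigma\pi\cdot\sigma\zeta(s)$ and the function
$\Delta\Phi$ are symmetric polynomials in the roots, of degrees $6$ and
$7$. Hence they are polynomials in $s$. Since the roots are
$O(|s|^{1/2})$ as $|s|\to\infty$, both have degree at most $3$ in $s$.

For $s<0$, the cubic is positive at $0$ and negative at $\tau$. Its roots
are then real, satisfy $\zeta_1>\zeta_2>\zeta_3$, and depend analytically
on $s$. As $s\to0^-$, we have $\zeta(s)\to(c,0,0)$, so all six factors of
$\Delta$ are eventually positive. As $s\to-\infty$, we have
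$|s|^{-1/2}\zeta(s)\to(1,0,-1)$, so three factors are eventually negative.
Each of these three has a zero $s_j<0$.

Because $\deg\Delta\le3$, these are all the zeros of $\Delta$, counted
with multiplicity. In particular, $\deg\Delta=3$, and each of the three
factors has exactly one zero on $(-\infty,0)$, with positive derivative
there. The rational function $\Phi$ is thus bounded at infinity, and its
poles are simple with nonnegative residues:
\[
 \Phi(s)=b_0+\sum_{j=1}^3\frac{b_j}{s-s_j},\qquad b_1,b_2,b_3\ge0 .
\]
This expression is convex for $s>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:symmetric}]
Let $\bar f$ be the average of $f$ over coordinate permutations. By
symmetry, $W[f]=\int\bar f\dd\mu$, where $\mu$ has a unit mass at
$(W_1(y),\dots,W_k(y))$ for each letter $y$ in the common support. We
modify $\mu$ in two stages. Put $N_j(p):=\sum_ip_i^{\,j}$ and
$\chi(p):=(p_1-p_2)^2/p_2$. Then
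\[
 \bar\chi=\frac{N_2N_{-1}-kN_1}{k(k-1)}.
\]
By Lemma~\ref{lem:order}, it suffices to preserve $\int N_1\dd\mu=k$ and
$\int\bar\chi\dd\mu$, and not to decrease $\int\bar g_{\pi,v}\dd\mu$ when
$\sum_i\pi_i=1$ and $\sum_iv_i=0$.

\medskip\noindent\emph{Reduction to two values.}
Fix an atom $p$ of $\mu$. The set $K$ of positive vectors with the same
$N_1$ and $N_{-1}$ as $p$ is compact. Consider the probability measures
$\nu$ on $K$ for which
\[
 \int N_2\dd\nu=N_2(p),\qquad
 \int\bar g_{\pi,v}\dd\nu\ge\bar g_{\pi,v}(p)\quad\text{for all }\pi,v.
\]
They form a nonempty weakly compact set. Choose one that maximizes
$\int N_2^2\dd\nu$.

Suppose that a point in its support has three distinct coordinates. They
are the roots of the cubic in Lemma~\ref{lem:cubic}, where $c$ is their
sum, $1/\tau$ is the sum of their reciprocals, and $s$ is the sum of their
pairwise products. Keep $c$, $\tau$, and the other coordinates fixed, and
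replace $s$ by $s\pm\eta$. For small $\eta>0$, this defines two continuous
maps from a neighborhood $O$ of the point in $K$ into $K$. They change
$N_2$ by $\mp2\eta$.

Each $\bar g_{\pi,v}$ is convex in $s$. To see this, group the
permutations into sets of six that differ only in the placement of the
three varying coordinates. Within each set, the fixed coordinates add a
constant to the linear form defined by $v$, and a nonnegative constant to
the one defined by $\pi$. Since the varying coordinates have constant sum,
these constants can be absorbed into their coefficients.
Lemma~\ref{lem:cubic} then applies.

Replacing $\nu|_O$ by the average of its two images therefore preserves
the constraints. It increases $\int N_2^2\dd\nu$ by $4\eta^2\nu(O)>0$, a
contradiction. Thus $\nu$ is supported on vectors with at most two
distinct coordinates. There are finitely many such vectors in $K$. We
replace each unit mass of $\mu$ by the corresponding $\nu$.

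\medskip\noindent\emph{One ratio for each subset size.}
Let $u_{m,r}$ have $m$ coordinates equal to $r>1$ and $k-m$ equal to $1$.
By homogeneity, we can now write
\[
 \int\bar f\dd\mu=c_kf(\mathbf 1)+\sum_{m=1}^{k-1}
 \int_{(1,\infty)}\frac{r\,\bar f(u_{m,r})}{(r-1)^2}\,
 \lambda_m(\mathrm dr)
\]
with $c_k\ge0$ and nonnegative measures $\lambda_m$. For $f=\chi$, the
integrand is a positive multiple of $1+r$, so $\lambda_m$ has finite mass
and finite first moment. For $f=g_{\pi,v}$, normalized as above, the
integrand is the average over $|T|=m$ of
\[
 \frac{r\,\bigl(\sum_{i\in T}v_i\bigr)^2}{1+(r-1)\sum_{i\in T}\pi_i},
\]
which is concave in $r$. For $f=N_1$, it is
$m+(k+m)/(r-1)+k/(r-1)^2$, which is convex.

Concentrate each nonzero $\lambda_m$ at its mean $r_m$. By Jensen's
inequality, this preserves the integral of $\bar\chi$, does not decrease
that of $\bar g_{\pi,v}$, and does not increase that of $N_1$. Increase
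$c_k$ to restore $\int N_1\dd\mu=k$. This affects neither $\chi$ nor the
normalized $g_{\pi,v}$, as they vanish at $\mathbf 1$. The resulting
functional is $V[f]$ for a family of the form~\eqref{eq:two-level}, with
$r_k=1$.
\end{proof}

\section{Minimax redundancy in lossless source coding}
\label{sec:coding}

Suppose that an encoder knows only that the source belongs to $W$. The
least worst-case excess of expected ideal codelength is
\[
 \Red(W):=\inf_Q\max_iD(W_i\|Q)=\max_\pi\sum_i\pi_iD(W_i\|W_\pi),
\]
where the equality is the redundancy--capacity theorem~\cite{Kemperman}.
If all ordered chi-squared divergences are at most $A$, choosing $Q=W_1$
in~\eqref{eq:F} gives $\Red(W)\le F(A,A)$. The best bound that is valid
for every number of sources is the function $\Psi$ in~\eqref{eq:Psi}.

\begin{proposition}\label{prop:redundancy}
The function $\Psi$ is increasing and concave. If $A>0$ and
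$\chi^2(W_i\|W_j)\le A$ for all $1\le i,j\le k$, where $k\ge2$, then
\begin{equation}\label{eq:red}
 \Red(W)\le\Psi\bigl((1-\tfrac1k)A\bigr).
\end{equation}
The bound is attained whenever the reference probabilities of a Bernoulli
pair attaining $\Psi((1-\frac1k)A)$ are multiples of $1/k$. The supremum
of $\Red(W)$ over all $k$ and all such families equals $\Psi(A)$.
\end{proposition}

\begin{proof}
\emph{Concavity.}
By \eqref{eq:F}, $\Psi$ is continuous and strictly increasing, and
$\Psi(A)\le\log(1+A)$. For $\eta>0$, the function
$F(a,b)-\eta(a+b+ab)$ therefore has a maximum on $[0,\infty)^2$. We show
that the maximizer is unique.

Write the two likelihood ratios of the Bernoulli pair with divergences
$a,b>0$ as $te^{\pm z}$, with $z>0$. Put $C:=\cosh z$, $S:=\sinh z$,
$u_1:=CS-z$, and $u_2:=zC-S$. Sason~\cite[Appendix~A]{Sason} computes
\[
 1+a=t(2C-t),\quad 1+b=\frac{2Ct-1}{t^2},\quad
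 \frac{\partial F}{\partial a}=\frac{u_1}{2tS^3},\quad
 \frac{\partial F}{\partial b}=\frac{t^2u_2}{2S^3}.
\]
At an interior critical point, $u_1=2\eta S^3(2C-1/t)$ and
$u_2=2\eta S^3(2C/t-1)$. Solving these equations gives
\begin{equation}\label{eq:critical}
 t=\frac{2Cu_1+u_2}{u_1+2Cu_2},\qquad
 \eta=\frac C{4C^2-1}\,\frac{u_1}{S^3}
      +\frac1{2(4C^2-1)}\,\frac{u_2}{S^3}.
\end{equation}
The functions $u_1,u_2,S^3$ vanish at $z=0$, and the ratios
$u_1'/(S^3)'=2/(3C)$ and $u_2'/(S^3)'=z/(3SC)$ are positive and
decreasing. Hence $u_1/S^3$ and $u_2/S^3$ are positive and decreasing. The
expression for $\eta$ in~\eqref{eq:critical} is thus strictly decreasing
in $z$, and there is at most one interior critical point.

Points on the axes, other than the origin, give negative values. The
origin and an interior point cannot both be maximizers. Indeed,
\eqref{eq:F} gives $F(a/2,b/2)>F(a,b)/2$, so halving an interior point of
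value zero would give a positive value. This proves uniqueness.

Consequently, $\Psi(A)-\eta A$ has a unique maximizer $A(\eta)$, which
depends continuously on $\eta$. It tends to $0$ as $\eta\to\infty$, and to
$\infty$ as $\eta\to0^+$ because $\Psi$ is strictly increasing. Thus
$\Psi$ has a supporting line from above at every $A>0$, and it is concave.

\medskip\noindent\emph{The upper bound.}
Let $X\sim\pi$, and let $Y\sim W_i$ given $X=i$. Put
$a_y:=\chi^2(P_{X|Y=y}\|\pi)$ and $b_y:=\chi^2(\pi\|P_{X|Y=y})$. With
$Z_i:=\mathrm dW_i/\mathrm dW_\pi$, we have
$1+a_y=\sum_i\pi_iZ_i(y)^2$ and $1+b_y=\sum_j\pi_j/Z_j(y)$. Therefore
\begin{equation}\label{eq:product}
 \mathbb E\bigl[(1+a_Y)(1+b_Y)\bigr]-1
 =\sum_{i\ne j}\pi_i\pi_j\,\chi^2(W_i\|W_j)
 \le\bigl(1-\tfrac1k\bigr)A .
\end{equation}
Applying \eqref{eq:F} to each posterior, and then Jensen's inequality,
\[
 I(X;Y)\le\mathbb E\,F(a_Y,b_Y)
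 \le\mathbb E\,\Psi\bigl((1+a_Y)(1+b_Y)-1\bigr)
 \le\Psi\bigl((1-\tfrac1k)A\bigr).
\]
Maximizing over $\pi$ proves~\eqref{eq:red}.

\medskip\noindent\emph{Sharpness.}
For $A'>0$, take a Bernoulli pair attaining $\Psi(A')$. Let its likelihood
ratios be $r>1>s$, and let $q$ be the reference probability of the value
$r$. On the $m$-element subsets $T$ of $\{1,\dots,k\}$, let $W_i(T)$ be
proportional to $r$ if $i\in T$ and to $s$ otherwise. All ordered
chi-squared divergences between distinct members of this family are equal.

If $m=kq$ and $\pi$ is uniform, every posterior forms with $\pi$ a pair
equivalent to the chosen Bernoulli pair. Then $I(X;Y)=\Psi(A')$. The
identity in~\eqref{eq:product} shows that the common divergence is
$kA'/(k-1)$. This proves the assertion about attainment.

In general, fix $A'<A$ and let $k\to\infty$ with $m/k\to q$. The common
divergence tends to $A'$, and $I(X;Y)$ tends to $\Psi(A')$. Letting
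$A'\uparrow A$ completes the proof.
\end{proof}

\begin{remark}
As $a,b\to0^+$, the term $\lambda(1-\lambda)$ in~\eqref{eq:F} is
negligible, uniformly in $r:=a/b$; see~\cite[Section~3.4]{Sason}.
Integrating what remains gives
\[
 \lim_{A\to0^+}\frac{\Psi(A)}A
 =\sup_{r>0,\ r\ne1}\frac{r(r\log r-r+1)}{(r-1)^2(r+1)} .
\]
Numerically, this constant is about $0.2598$, attained near $r=1.6$. By
concavity, it bounds $\Psi(A)/A$ for every $A>0$. In comparison, the bound
obtained directly from two sources satisfies $F(A,A)\sim A/2$ as
$A\to0^+$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Bullen}
P.~S. Bullen, ``A criterion for $n$-convexity,'' \emph{Pacific J. Math.},
vol.~36, pp.~81--98, 1971.

\bibitem{GP}
Y.~Gu and Y.~Polyanskiy, ``Non-linear log-Sobolev inequalities for the
Potts semigroup and applications to reconstruction problems,''
arXiv:2005.05444.

\bibitem{GSS}
A.~Guntuboyina, S.~Saha, and G.~Schiebinger, ``Sharp inequalities for
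$f$-divergences,'' \emph{IEEE Trans. Inf. Theory}, vol.~60,
pp.~104--121, 2014.

\bibitem{HS}
C.~Hirche and O.~Shaya, ``Partial orders and contraction for BISO
channels,'' arXiv:2504.16726.

\bibitem{JM}
R.~Jozsa and G.~Mitchison, ``Symmetric polynomials in information theory:
entropy and subentropy,'' \emph{J. Math. Phys.}, vol.~56, 062201, 2015.

\bibitem{KOV}
P.~Kairouz, S.~Oh, and P.~Viswanath, ``Extremal mechanisms for local
differential privacy,'' arXiv:1407.1338.

\bibitem{Kemperman}
J.~H.~B. Kemperman, ``On the Shannon capacity of an arbitrary channel,''
\emph{Indag. Math.}, vol.~77, pp.~101--115, 1974.

\bibitem{KM}
J.~K\"orner and K.~Marton, ``Comparison of two noisy channels,'' in
\emph{Topics in Information Theory}, North-Holland, 1977.

\bibitem{KN}
M.~G. Kre\u{\i}n and A.~A. Nudel'man, \emph{The Markov Moment Problem and
Extremal Problems}, American Mathematical Society, 1977.

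\bibitem{MP}
A.~Makur and Y.~Polyanskiy, ``Comparison of channels: criteria for
domination by a symmetric channel,'' \emph{IEEE Trans. Inf. Theory},
vol.~64, pp.~5704--5725, 2018.

\bibitem{MZ}
A.~Makur and L.~Zheng, ``Linear bounds between contraction coefficients
for $f$-divergences,'' arXiv:1510.01844.

\bibitem{Mironov}
I.~Mironov, ``R\'enyi differential privacy,'' arXiv:1702.07476.

\bibitem{Sason}
I.~Sason, ``Relative entropy under ordered chi-squared constraints: sharp
bounds and extremizers,'' arXiv:2611.24607.

\bibitem{Shvets}
A.~Shvets, ``The critical R\'enyi order for sharp minimax channel
design,'' arXiv:2603.21197, version of October 2026.

\end{thebibliography}

\end{document}
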